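# A short proof of duality for semi-infinite bounded assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider assignment problems with finitely many agents on one side, countably many on the other, and bounded nonnegative rewards. Llorca, Tijs and Timmer proved that these problems have no duality gap and that the dual program has an optimal solution, so that the associated game has a nonempty core. We give a short, self-contained proof. A dual solution is written down in terms of marginal contributions, and one exchange between two matchings shows that it is optimal. Neither the duality theorem for finite problems nor a compactness argument is needed. The proof also applies when both sides are countably infinite, provided that the primal value is finite.

**Key words:** Assignment, infinite programs, duality, core, marginal contributions

## 1 Introduction

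The duality theorem for finite assignment problems goes back to Egerváry [2]. Shapley and Shubik [13] introduced the associated cooperative game and identified its core with the set of optimal dual solutions. Demange [1] and Leonard [5] showed that one of these solutions pays all agents on a given side their marginal contributions.

Llorca, Tijs and Timmer [7, Theorem 3.8] extended the duality theorem to bounded problems in which one side is countably infinite. Here an optimal assignment need not exist. Their proof solves the duals of finite truncations, controls these solutions through choice sets and a hard-choice number, and passes to a convergent subsequence. Semi-infinite problems are also treated by Sánchez-Soriano et al. [10], and problems with two infinite sides by Llorca et al. [6]. We cite these two papers for their results and have not had access to their proofs.

In this paper we prove the theorem of [7] directly. We take the formula of Demange and Leonard as a definition, which gives a feasible dual solution at once. To prove optimality we need only one combinatorial fact: the edges of a path or an even cycle can be coloured alternately. A proof that takes limits of finite dual solutions, however streamlined, needs the finite duality theorem first and a compactness argument afterwards. Both stages are absent here.

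The ingredients come from the finite theory, and we claim no novelty for them. Kern et al. [3] derive the Demange–Leonard formula with alternating paths, starting from an optimal matching and an optimal dual solution. Our exchange overlays two matchings that miss the two ends of an edge, as in Rizzi's proof [9] of Kőnig's matching theorem; see also Sebő [11, Section 1.3]. Related inequalities for weighted problems are due to Shapley [12]. Our final summation has a finite counterpart in Núñez and Solymosi [8], who show that the marginal-contribution bounds for individuals and mixed pairs imply those for all coalitions. What we add is an arrangement of these ideas that presupposes no optimal solution of either program, and therefore works for infinite problems.

Section 2 contains the definitions and two elementary facts. Section 3 proves the theorem. Section 4 records two by-products, and Section 5 closes with some remarks. No proof below relies on a cited result.

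## 2 Assignment problems and matchings

A *semi-infinite bounded assignment problem* is a triple $\mathscr A=(M,W,A)$. The sets of agents $M=\{1,\dots,m\}$ and $W=\{1,2,\dots\}$ are regarded as disjoint. The matrix $A=[a_{ij}]_{i\in M,j\in W}$ of rewards satisfies $0\le a_{ij}\le b$ for some real $b$.

A *matching* is a set $\mu\subset M\times W$ in which no agent occurs twice, so it has at most $m$ pairs. Its reward is $a(\mu)=\sum_{(i,j)\in\mu}a_{ij}$. An agent who does not occur in $\mu$ is *single* in $\mu$. Matchings correspond exactly to the 0–1 matrices with all row and column sums at most 1. Hence the primal and dual programs of [7] are

$$P:\quad v_p(\mathscr A)=\sup\{a(\mu)\mid \mu\text{ is a matching}\},$$

$$D:\quad v_d(\mathscr A)=\inf\Big\{\sum_{i\in M}u_i+\sum_{j\in W}v_j\ \Big|\ u_i+v_j\ge a_{ij},\ u_i,v_j\ge0\ \text{ for all } i\in M,\ j\in W\Big\}.$$

We write $V=v_p(\mathscr A)$. Note that $V\le mb<\infty$.

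The *assignment game* has player set $N=M\cup W$. The worth $w(S)$ of a coalition $S\subset N$ is the supremum of $a(\mu)$ over the matchings that use only members of $S$. The *core* consists of the nonnegative vectors $(u,v)$ that pay every coalition $S$ at least $w(S)$ and pay $N$ exactly $w(N)=V$.

Let $(u,v)$ be feasible for $D$. Adding the constraints $u_i+v_j\ge a_{ij}$ over a matching inside $S$, and taking the supremum over such matchings, gives

$$\sum_{i\in S\cap M}u_i+\sum_{j\in S\cap W}v_j\ \ge\ w(S)\qquad\text{for all }S\subset N. \tag{1}$$

For $S=N$ this is weak duality, $v_d(\mathscr A)\ge V$.

The second fact is the degree-two case of Kőnig's edge-colouring theorem [4].

**Lemma 2.1 (Kőnig).** *Consider a finite list of pairs from $M\times W$, with repetitions allowed. If no agent occurs more than twice, then the list can be split into two matchings.*

*Proof.* The pairs are the edges of a bipartite multigraph with all degrees at most two. Its components are paths and even cycles, where a repeated pair is a cycle of length two. Along each component, put the edges alternately in the first and the second matching. □

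## 3 Semi-infinite bounded assignment problems

We pay each agent of $M$ his marginal contribution to the grand coalition. Each agent of $W$ then receives the least amount that the constraints of $D$ allow.

**Definition 3.1.** *The* marginal payoff $(\hat u,\hat v)$ *of $\mathscr A$ is given by*

$$\hat u_i=V-\sup\{a(\sigma)\mid \sigma\text{ is a matching in which $i$ is single}\},\qquad i\in M,$$

$$\hat v_j=\max\{0,\ a_{1j}-\hat u_1,\ \dots,\ a_{mj}-\hat u_m\},\qquad j\in W.$$

By construction $(\hat u,\hat v)$ is feasible for $D$, and

$$a(\mu)+\hat u_i\le V\qquad\text{whenever $i\in M$ is single in the matching $\mu$.} \tag{2}$$

**Example 3.2.** Let $m=2$ and

$$A=\begin{bmatrix}3&0&0&0&\cdots\\ 2&\frac12&\frac23&\frac34&\cdots\end{bmatrix}.$$

Then $V=4$, and no matching attains this value. The best reward is 2 without the first row and 3 without the second. Thus $\hat u=(2,1)$ and $\hat v=(1,0,0,\dots)$, and these payoffs add up to 4.

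The following lemma extends (2) to agents of $W$ and to pairs.

**Lemma 3.3.** *Let $\mathscr A$ be a semi-infinite bounded assignment problem, and let $j\in W$ be single in the matching $\mu$. Then*

(a) $a(\mu)+\hat v_j\le V$,

(b) $a(\mu)+\hat u_i+\hat v_j\le V$ *if $i\in M$ is also single in $\mu$.*

*Proof.* If $\hat v_j=0$, then (a) holds by the definition of $V$, and (b) is (2). Otherwise $\hat v_j=a_{kj}-\hat u_k$ for some $k\in M$.

Let $\sigma$ be any matching in which $k$ is single. List the pairs of $\mu$, the pairs of $\sigma$, and the pair $(k,j)$. Since $j$ is absent from $\mu$ and $k$ is absent from $\sigma$, no agent occurs more than twice. By Lemma 2.1 the list splits into matchings $\mu_1$ and $\mu_2$, so

$$a(\mu)+a(\sigma)+a_{kj}=a(\mu_1)+a(\mu_2). \tag{3}$$

The right-hand side is at most $2V$. In case (b), agent $i$ occurs at most once in the list: he can occur only in $\sigma$ if $i\ne k$, and only in $(k,j)$ if $i=k$. He is therefore single in $\mu_1$ or in $\mu_2$, and by (2) the right-hand side is at most $2V-\hat u_i$.

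The supremum over $\sigma$ of the left-hand side of (3) is

$$a(\mu)+(V-\hat u_k)+a_{kj}=a(\mu)+\hat v_j+V.$$

Comparing this with the two bounds gives (a) and (b). □

We can now prove the theorem of [7].

**Theorem 3.4.** *For every semi-infinite bounded assignment problem $\mathscr A$ we have $v_p(\mathscr A)=v_d(\mathscr A)$. The marginal payoff is an optimal solution of $D$ and belongs to the core of the assignment game.*

*Proof.* Fix $n\in\mathbb N$ and $\varepsilon>0$, and choose a matching $\mu$ with $a(\mu)\ge V-\varepsilon$. Apply (2) and Lemma 3.3(a) to $\mu$, and Lemma 3.3(b) to $\mu\setminus\{(i,j)\}$ for each $(i,j)\in\mu$. This gives

$$\begin{aligned}
\hat u_i&\le\varepsilon &&\text{if $i\in M$ is single in $\mu$,}\\
\hat v_j&\le\varepsilon &&\text{if $j\in W$ is single in $\mu$,}\\
\hat u_i+\hat v_j&\le a_{ij}+\varepsilon &&\text{if $(i,j)\in\mu$.}
\end{aligned} \tag{4}$$

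Each agent appears in exactly one of these inequalities. Add those that involve an agent of $M$ or one of the first $n$ agents of $W$. There are at most $m+n$ of them and all payoffs are nonnegative, so

$$\sum_{i\in M}\hat u_i+\sum_{j=1}^n\hat v_j\ \le\ a(\mu)+(m+n)\varepsilon\ \le\ V+(m+n)\varepsilon.$$

The left-hand side does not depend on $\varepsilon$. Let first $\varepsilon\to0$ and then $n\to\infty$. With weak duality and the feasibility of $(\hat u,\hat v)$ we obtain

$$V\le v_d(\mathscr A)\le\sum_{i\in M}\hat u_i+\sum_{j\in W}\hat v_j\le V.$$

So there is no duality gap and $(\hat u,\hat v)$ is optimal for $D$. It pays $N$ exactly $w(N)$, and hence by (1) it lies in the core. □

## 4 The marginal payoff and related results

Nothing in this section is needed for Theorem 3.4. We first note that the result of Demange [1] and Leonard [5] carries over: among the optimal dual solutions, the marginal payoff is best for $M$ and worst for $W$.

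**Proposition 4.1.** *Let $\mathscr A$ be a semi-infinite bounded assignment problem and let $(u,v)$ be optimal for $D$. Then $u_i\le\hat u_i$ for all $i\in M$ and $v_j\ge\hat v_j$ for all $j\in W$.*

*Proof.* By Theorem 3.4 the coordinates of $(u,v)$ add up to $V$. So (1) with $S=N\setminus\{i\}$ reads $V-u_i\ge V-\hat u_i$, which is the first claim. It follows that $v_j\ge a_{ij}-u_i\ge a_{ij}-\hat u_i$ for all $i\in M$. Since also $v_j\ge0$, we get $v_j\ge\hat v_j$. □

Next we let $M$ be infinite as well, with $P$, $D$ and the game defined as before. For problems with a finite value, nonemptiness of the core is due to Llorca et al. [6]. The argument of Section 3 gives an explicit core element.

**Theorem 4.2.** *Let $M$ and $W$ be finite or countably infinite, let all $a_{ij}\ge0$, and suppose that $V=v_p(\mathscr A)<\infty$. Define $(\hat u,\hat v)$ as in Definition 3.1, with a supremum in place of the maximum. Then $v_p(\mathscr A)=v_d(\mathscr A)$, and $(\hat u,\hat v)$ is optimal for $D$ and belongs to the core.*

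*Proof.* The reward of a matching is the supremum of the rewards of its finite subsets, so we may use finite matchings throughout. Since $a_{ij}\le V$, every $\hat v_j$ is finite. Feasibility, (1) and (2) hold as before.

The proof of Lemma 3.3 establishes (a) and (b) with $\hat v_j$ replaced by $0$, or by $a_{kj}-\hat u_k$ for any $k\in M$. Taking the supremum gives (a) and (b) themselves. Hence (4) holds for every finite matching $\mu$ with $a(\mu)\ge V-\varepsilon$.

Let $F$ be a finite set of agents. Adding the inequalities in (4) that involve a member of $F$ shows that $F$ receives at most $V+|F|\varepsilon$. Since $\varepsilon>0$ is arbitrary, $F$ receives at most $V$. Since $F$ is arbitrary, the total payoff is at most $V$. All claims now follow from (1). □

## 5 Concluding remarks

The proof of Theorem 3.4 consists of a formula, the exchange (3), and the summation of (4). For a finite problem one can take $\varepsilon=0$, and the same steps prove Egerváry's theorem. The infinite side therefore costs only the $\varepsilon$ in (4) and the passage from partial sums to a series. No compactness is needed because the dual solution is fixed before any nearly optimal matching is chosen.

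The exchange uses the fact that every agent has at most one partner. It would be interesting to know which semi-infinite transportation problems admit an equally direct treatment.
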